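# The Exact Sample Complexity of an Adaptive Sampling Augmented Lagrangian Method with Objective-Gap Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case cost of the adaptive sampling augmented Lagrangian method of Bollapragada et al. on smooth convex problems over compact sets with affine constraints. We study the version analyzed by those authors: the exact norm test sets the sample sizes, and each warm-started inner loop stops as soon as its objective gap meets a tolerance. For a fixed penalty parameter and tolerances proportional to $k^{-p}$, $p>1$, reducing the squared optimality residuals to $\epsilon$ takes $\Theta(\epsilon^{-(3p+1)/\min\{p,2\}})$ expected samples. The exponent is at least $7/2$ and tends to $4$ as $p\downarrow1$, whereas the earlier bound, which assumes a growth rate for the sample sizes, has an exponent tending to $3$. The lower bound comes from linear programs in four variables on which the stopping rule sustains an oscillation, so that warm starts save at most a constant factor over the cold-start bound. When the horizon and all parameters may be chosen in advance as functions of $\epsilon$, the best attainable complexity is $\Theta(\epsilon^{-3})$.

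## 1. Introduction

We study the problem
$$\min_{x\in\mathcal X} f(x)=\mathbb E_\zeta[F(x,\zeta)]\quad\text{subject to}\quad c(x)=Ax-b=0,\tag{1.1}$$
where $f$ is smooth and convex and $\mathcal X\subset\mathbb R^n$ is compact and convex. Bollapragada, Karamanli, Keith, Lazarov, Petrides, and Wang [1] solve (1.1) by an inexact augmented Lagrangian method. Its subproblems are treated by projected stochastic gradient steps with adaptive sample sizes. They obtain the sample complexity $\mathcal O(\epsilon^{-3-\delta})$ for a fixed penalty parameter and tolerances of order $k^{-1-\delta/2}$, and $\mathcal O(\epsilon^{-2})$ for a penalty parameter of order $1/\epsilon$.

Their analysis leaves two questions open. Both bounds rely on an assumed growth rate of the sample sizes [1, Assumption 4.1], which is supported heuristically. Neither bound uses the fact that each subproblem starts from the previous solution [1, Remark 4.2]. Removing the assumption could make the bounds worse, while exploiting the warm start could make them better. We determine the net effect.

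### 1.1. Contributions

Our main result is a lower bound for a fixed penalty parameter and tolerances $\tau_k=\tau_0(k+1)^{-p}$, $p>1$ (Theorem 4.4). For each large horizon $K$, we construct a linear program in four variables, with uniformly bounded data, on which the warm-started method takes $\Omega(\sum_{k\le K}\tau_k^{-1})$ inner iterations and draws $\Omega(\sum_{k\le K}\tau_k^{-3})$ samples. Its squared feasibility error stays of order at least $K^{-\min\{p,2\}}$ throughout. The iteration bound also holds without noise.

We prove matching upper bounds that need no growth assumption and allow arbitrary inner starting points (Theorem 4.7). It follows that the $\mathcal O(\epsilon^{-3-\delta})$ bound fails without that assumption for every $\delta<\sqrt3-1$, even if the method is stopped at its first accurate iterate.

Finally, a horizon-dependent tolerance schedule achieves $\mathcal O(\epsilon^{-3})$ for every fixed penalty parameter, and no horizon and parameters fixed in advance do better (Theorem 4.9). Table 1 summarizes the comparison.

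*Table 1. Expected sample complexity with the exact norm test and objective-gap termination. Here $\epsilon$ bounds the squared residuals and $\alpha$ is the penalty parameter.*

| result | parameters | growth assumption | complexity |
|---|---|---|---|
| [1, Theorem 4.5] | fixed $\alpha$, $p=1+\delta/2$ | yes | $\mathcal O(\epsilon^{-3-\delta})$ |
| [1, Corollary 4.6] | $\alpha\propto1/\epsilon$ | yes | $\mathcal O(\epsilon^{-2})$ |
| Corollary 4.8 | fixed $\alpha$, $1<p\le2$ | no | $\Theta(\epsilon^{-3-1/p})$ |
| Corollary 4.8 | fixed $\alpha$, $p\ge2$ | no | $\Theta(\epsilon^{-(3p+1)/2})$ |
| Theorem 4.9 | best horizon and parameters fixed in advance | no | $\Theta(\epsilon^{-3})$ |

### 1.2. Literature Review

Terminating augmented Lagrangian subproblems by their objective gap goes back to Rockafellar [2]. Complexity bounds for deterministic inexact methods appear in [3, 4, 5]. More recently, Burns and Liang [6] and Sujanani, Ghadimi, and Wolkowicz [7] obtained nearly optimal and optimal bounds with accelerated inner solvers and residual-based termination. These are upper bounds. The lower bounds of Ouyang and Xu [8] apply to first-order methods in general, so they do not capture the cost of a particular stopping rule. We know of no earlier matching lower bound for the warm-started method considered here.

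The norm test is analyzed by Byrd et al. [9] and extended to projected steps in [10, 11]. Our lower bounds concern the method and not the problem class. For unconstrained convex problems, other algorithms reduce the squared gradient norm to $\epsilon$ with $\tilde{\mathcal O}(1/\epsilon)$ samples [12].

We borrow several tools. Our limiting system is a sweeping process in the sense of Moreau [13], and we pass to it by the compactness argument customary for such processes. The upper bounds use the one-step analysis of [11], the inexact oracle viewpoint of [14], and an inequality of Güler [15].

### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_1$ for the $\ell_1$ norm. Unless stated otherwise, constants hidden in $\mathcal O$, $\Omega$, and $\Theta$ depend only on the fixed algorithmic parameters and on the bound $\Lambda$ below. Statements from [1] are numbered as in its arXiv version.

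### 1.4. Organization

Section 2 defines the problem class and Section 3 states the algorithm. Section 4 constructs the hard instance and then proves the upper bounds. Section 5 discusses the scope of the results.

## 2. Preliminaries and Assumptions

The Lagrangian and augmented Lagrangian of (1.1) are
$$\ell(x,\lambda)=f(x)-\langle\lambda,c(x)\rangle,\qquad\mathcal L(x,\lambda)=\ell(x,\lambda)+\tfrac\alpha2\|c(x)\|^2.$$
An *instance* is a problem (1.1), in any dimension, together with starting points $x_{-1}\in\mathcal X$ and $\lambda_0$. Fix $\Lambda\ge4$, and let $\mathcal P$ be the class of instances satisfying the following assumption.

**Assumption 2.1.** The set $\mathcal X$ is compact and convex, $f$ is convex with an $L$-Lipschitz gradient on $\mathcal X$, and an optimal primal-dual pair $(x^*,\lambda^*)$ exists. The stochastic gradient is unbiased, with variance $V(x)=\mathbb E\|\nabla F(x,\zeta)-\nabla f(x)\|^2$. Each of
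$$L,\quad\|A\|,\quad\operatorname{diam}\mathcal X,\quad\|\lambda_0\|,\quad\|\lambda^*\|,\quad\sup_{\mathcal X}\|\nabla f\|,\quad\sup_{\mathcal X}V$$
is at most $\Lambda$.

Let $q(\lambda)=-\min_{\mathcal X}\ell(\cdot,\lambda)$ and $q_\alpha(\lambda)=-\min_{\mathcal X}\mathcal L(\cdot,\lambda)$. Then $q_\alpha$ is the Moreau envelope of $q$ [1, Section 2.3]. In particular, it is convex, its gradient is $\alpha^{-1}$-Lipschitz, and
$$P\lambda:=\lambda-\alpha\nabla q_\alpha(\lambda)=\operatorname{prox}_{\alpha q}(\lambda),\qquad P\lambda^*=\lambda^*.$$

**Proposition 2.1** (Güler [15, Lemma 2.2]). *Let $\xi_j=P^j\xi_0$ and $s_j=(\xi_{j-1}-\xi_j)/\alpha\in\partial q(\xi_j)$. For all $j\ge1$ and all $\lambda$,*
$$2j\alpha\,(q(\xi_j)-q(\lambda))\le\|\xi_0-\lambda\|^2-\|\xi_j-\lambda\|^2-j^2\alpha^2\|s_j\|^2.$$

## 3. Algorithmic Framework

Given an i.i.d. sample $S$, let $\mathcal L_S$ be $\mathcal L$ with $f$ replaced by its sample average. At outer iteration $k$, define
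$$R_S(x)=\eta^{-1}\big(\operatorname{proj}_{\mathcal X}(x-\eta\nabla_x\mathcal L_S(x,\lambda_k))-x\big),$$
and let $R(x)$ be the same expression with the exact gradient. The sampling condition is the norm test [1, Condition 3.1],
$$V(x)/|S|\le\theta^2\|\mathbb E R_S(x)\|^2.\tag{3.1}$$
The termination condition is
$$\Delta_k(x):=\mathcal L(x,\lambda_k)-\min_{\mathcal X}\mathcal L(\cdot,\lambda_k)\le\Gamma_k:=\alpha\tau_k/2,\tag{3.2}$$
where $\tau_k>0$. This is [1, Condition 3.3] with zero relative tolerance, as in the convex complexity results of [1].

**Algorithm 3.1.** For $k=0,1,\dots$:

1. Set $x_{k,0}=x_{k-1}$ and $t=0$.
2. While $x_{k,t}$ violates (3.2), draw a fresh sample $S_{k,t}$ of the smallest size satisfying (3.1), set $x_{k,t+1}=x_{k,t}+\eta R_{S_{k,t}}(x_{k,t})$, and increase $t$ by one.
3. Set $T_k=t$, $x_k=x_{k,t}$, and $\lambda_{k+1}=\lambda_k-\alpha c(x_k)$.

Let $\mathcal W_K=\sum_{k\le K}\sum_{t<T_k}|S_{k,t}|$ be the number of samples drawn. Since $\nabla_x\ell(x_k,\lambda_{k+1})=\nabla_x\mathcal L(x_k,\lambda_k)$, the stationarity error of $(x_k,\lambda_{k+1})$ is $\|R(x_k)\|$. We call iteration $k$ *$\epsilon$-accurate* if
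$$\mathcal E_k:=\max\{\|c(x_k)\|^2,\|R(x_k)\|^2\}\le\epsilon.$$
The upper bounds require
$$0<\theta<1/\sqrt2,\qquad0<\eta\le(1-2\theta^2)/(\Lambda+\alpha\Lambda^2).\tag{3.3}$$

**Remark 3.1.** As in the proof of [1, Theorem 4.5], $T_k$ is the first inner index at which the tolerance is met, and it may be zero. In [1], termination and accuracy are required in expectation. All our hard instances have deterministic iterates, so the lower bounds hold under either reading. They also hold for any sample sizes satisfying (3.1). The upper bounds concern Algorithm 3.1 as stated.

## 4. Theory

The hard instance is built on two equations over a square. Multiplier updates increase the subproblem gap, and inner steps push it back to the tolerance. We arrange for these pushes to amplify small oscillations and to damp larger ones. We first analyze a continuous model and then transfer the result to the algorithm.

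### 4.1. A Planar Oscillator

For $z,y\in\mathbb R^2$ and a small $\rho\in(0,1/100]$, let
$$H=\begin{pmatrix}2&\rho\\\rho&1\end{pmatrix},\qquad G(z,y)=\|y\|_1-\langle y,z\rangle.$$
Thus $G(z,y)$ is the gap of $z$ for minimizing $-\langle y,\cdot\rangle$ over $[-1,1]^2$. A *solution* is a Lipschitz curve $(z,y,N)$ such that, with $\nu=\dot N$, almost everywhere
$$\dot y=-Hz,\qquad\dot z=\nu y,\qquad\nu\ge0,\qquad G\le1,\qquad\nu(1-G)=0.\tag{4.1}$$
In this subsection, $t$ denotes time, hidden constants are absolute, and statements about a solution hold for as long as it is defined.

Define
$$v=-Hz,\qquad J=y_1v_2-y_2v_1,\qquad\phi=\langle v,e-z\rangle,$$
where $e\in\{\pm1\}^2$ is the sign vector of the quadrant containing $y$. The polar angle of $y$ has derivative $J/\|y\|^2$. If $J>0$ and $y$ lies on an axis, $e$ refers to the quadrant being entered.

Within a quadrant, $\dot G=\phi-\nu\|y\|^2$. If $G=1$, then $G$ stays equal to one while $\phi>0$, because $\dot G=\phi>0$ wherever $G<1$. During such a period, differentiation gives
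$$\nu=\frac{\phi}{\|y\|^2},\qquad\dot\phi=-\beta\phi,\qquad\dot J=\nu\big(y_1y_2+\rho(y_2^2-y_1^2)\big),\tag{4.2}$$
where $\beta=\langle Hy,e-2z\rangle/\|y\|^2$.

**Lemma 4.1.** *Let $\rho$ be sufficiently small. Suppose that at time zero a solution has $G=1$, $\|z\|\le3\rho$, $J=a\in[\rho/3,3\rho/2]$, and $\phi=\phi_0>0$. Suppose also that $\phi_0\le\rho^3$ or that $y(0)$ lies on an axis. Then $y$ turns counterclockwise and reaches the next axis at a time $\hat t=\mathcal O(1/\rho)$. On $[0,\hat t)$,*
$$G=1,\qquad\phi_0\exp(-5t)\le\phi\le\phi_0\exp(-t/2),\qquad z=\mathcal O(\rho),\qquad J=a+\mathcal O(\rho^2).$$
*Moreover, up to an error $\mathcal O(\rho^3)$,*
$$J(\hat t)-a=\begin{cases}0&\text{if }\phi_0\le\rho^3,\\\phi_0(a/4-\rho/2)&\text{if }y_2(0)=0,\\\phi_0(\rho-a)&\text{if }y_1(0)=0.\end{cases}\tag{4.3}$$

*Proof.* Note that $\phi_0=\mathcal O(\rho)$. While $G=1$ and $\|z\|\le1/100$, we have
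$$0.99\le\|y\|_1\le1.02,\qquad0.94\|y\|_1\le\langle Hy,e-2z\rangle\le2.06\|y\|_1,$$
so $\beta\in[1/2,5]$. This gives the bounds on $\phi$, and then $\int\|\dot z\|=\int\phi/\|y\|=\mathcal O(\rho)$. Consequently, $\phi$ stays positive and $\|z\|$ stays below $1/100$ until $y$ leaves the quadrant.

If $\phi_0\le\rho^3$, then $\int\nu=\mathcal O(\rho^3)$, and $J$ changes by $\mathcal O(\rho^3)$. If $y(0)$ lies on an axis, then $y_1y_2=\mathcal O(\rho t)$, and (4.2) shows that $J$ changes by $\mathcal O(\rho^2)$. In both cases the polar angle increases at rate $\Theta(\rho)$. Hence $\hat t=\mathcal O(1/\rho)$, with $\hat t=\Theta(1/\rho)$ in the second case.

Now suppose $y_2(0)=0$. By the symmetry $(z,y)\mapsto(-z,-y)$, we may assume $y_1(0)>0$. Then $y=(1,0)+\mathcal O(\rho(1+t))$ and $\beta=2+\mathcal O(\rho(1+t))$. Since also $\beta\ge1/2$,
$$\nu=\phi_0\exp(-2t)+\mathcal O\big(\rho^2(1+t)^2\exp(-t/2)\big).$$
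From $v_2(0)=a/y_1(0)$ and $\dot v_2=-\nu(\rho y_1+y_2)$, we obtain $v_2=a+\mathcal O(\rho^2)$. Therefore,
$$y_1y_2+\rho(y_2^2-y_1^2)=at-\rho+\mathcal O(\rho^2(1+t)^2).$$
Integrating (4.2), and noting that the tail beyond $\hat t$ is exponentially small, gives
$$J(\hat t)-a=\phi_0\int_0^\infty(at-\rho)\exp(-2t)\,dt+\mathcal O(\rho^3).$$
This is the second line of (4.3).

If $y_1(0)=0$, we may assume $y_2(0)>0$. Now $\beta=1+\mathcal O(\rho(1+t))$, and $\dot v_1=-\nu(2y_1+\rho y_2)$ gives $v_1=-a+\mathcal O(\rho^2)$. The same estimates lead to $\phi_0\int_0^\infty(\rho-at)\exp(-t)\,dt$, which is the third line. ∎

We next identify a set to which solutions keep returning. Let $\mathcal K$ be the compact set consisting of the points $(z,y)$ with
$$y_1,-y_2\in[\tfrac14,\tfrac34],\qquad\|z\|\le3\rho,\qquad J\in[\rho/2,\rho],\qquad\phi\in[\exp(-\rho^{-2}),\rho^3],$$
together with their negatives.

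**Lemma 4.2.** *For sufficiently small $\rho$, there are constants $t_*,n_*>0$ and a point $(z^\circ,y^\circ)$, with $G(z^\circ,y^\circ)=1/2$, $\|z^\circ\|\le3\rho$, and $\|y^\circ\|\le1/2$, such that the following holds. Every solution starting at $(z^\circ,y^\circ)$ or in $\mathcal K\cap\{G=1\}$ satisfies*
$$\rho/8\le\|z\|\le1/100,\qquad1/3\le\|y\|\le3/2.\tag{4.4}$$
*If it is defined on $[0,t_*+1]$, then at some time $\bar t\in(0,t_*]$ it lies in the interior of $\mathcal K$, with $N(\bar t)-N(0)\ge n_*$ and $N$ strictly increasing near $\bar t$.*

*Proof.* Whenever $G=1$, $z=\mathcal O(\rho)$, and $\phi=\mathcal O(\rho^2)$, we have $\langle v,e\rangle=\mathcal O(\rho^2)$ and $\|y\|_1=1+\mathcal O(\rho)$. It follows that
$$v=J\cdot(-e_2,e_1)+\mathcal O(\rho^2).\tag{4.5}$$
If $0<J\le3\rho/2$, this gives $\|z\|\le2\rho$. If $y$ crosses an axis at such a moment, one sign in $e$ changes, and $\phi$ jumps to $2J+\mathcal O(\rho^2)$.

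Consider a solution starting in $\mathcal K\cap\{G=1\}$ with $J=a$. By symmetry, assume that $y$ is in the fourth quadrant. Apply Lemma 4.1 successively in the fourth, first, and second quadrants. Just before each of the two intervening axes we have $\phi\le\rho^3$: at the first by the definition of $\mathcal K$, and at the second because crossing a quadrant takes time $\Theta(1/\rho)$. By (4.5), the hypotheses of the lemma hold at both axes, with $\phi_0=2a+\mathcal O(\rho^2)$.

Let $\bar t$ be a time at which $y$ is in the second quadrant and $y_1=-1/2$. The time elapsed since the last axis is $\Theta(1/\rho)$. Thus $\exp(-\rho^{-2})<\phi<\rho^3$, $\|z\|\le2\rho$, and $y_2=1/2+\mathcal O(\rho)$. The remaining change of $J$ in this quadrant is $\mathcal O(\rho^3)$, so (4.3) gives
$$\begin{aligned}J(\bar t)&=a+2a\Big(\frac a4-\frac\rho2\Big)+2a(\rho-a)+\mathcal O(\rho^3)\\&=a+a\Big(\rho-\frac{3a}2\Big)+\mathcal O(\rho^3).\end{aligned}\tag{4.6}$$
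The map $a\mapsto a+a(\rho-3a/2)$ is increasing on $[\rho/2,\rho]$, with image $[\rho/2+\rho^2/8,\ \rho-\rho^2/2]$. Hence the solution is in the interior of $\mathcal K$ at time $\bar t$. Moreover, $\bar t=\mathcal O(1/\rho)$, $\int_0^{\bar t}\nu=\Omega(\rho)$, and $\nu>0$ near $\bar t$. The bounds (4.4) follow from $G=1$, $z=\mathcal O(\rho)$, and $\rho/3\le J\le2.1\|z\|$. Repeating the argument extends them to all later times.

To construct the starting point, set
$$v^\circ=\tfrac{3\rho}4(3,1),\qquad z^\circ=-H^{-1}v^\circ,\qquad y^\sharp=\big((1-z_1^\circ)^{-1},0\big).$$
While $y^\sharp-tv^\circ$ is in the fourth quadrant,
$$G(z^\circ,y^\sharp-tv^\circ)=1-t\big(3\rho/2+\mathcal O(\rho^2)\big).$$
This equals $1/2$ at a point $y^\circ=(1/4,-1/4)+\mathcal O(\rho)$. A solution starting at $(z^\circ,y^\circ)$ has $\nu=0$ and satisfies (4.4) until it reaches $(z^\circ,y^\sharp)$, after time $\mathcal O(1/\rho)$. There $J=3\rho/4+\mathcal O(\rho^2)$ and $\phi>0$. Applying Lemma 4.1 in the first and second quadrants, as above, brings it to the interior of $\mathcal K$ with $J=3\rho/4+\mathcal O(\rho^2)$. ∎

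Fix $\rho$ as in Lemma 4.2 from now on.

### 4.2. The Discrete Oscillator

Consider numbers $\mu_k,h_k\in(0,\kappa]$ and $r_k\in[0,\kappa\mu_k]$ with $\sum_k\mu_k=\infty$. A *$\kappa$-process* starts at $(z_0,y_0)$ and, for $k\ge1$, sets
$$y_k=(1+r_{k-1})(y_{k-1}-\mu_{k-1}Hz_{k-1}).$$
It then takes projected gradient steps of size $h_k$ on
$$\Phi_k(z)=-\langle y_k,z\rangle+\tfrac{\mu_k}2\langle z,Hz\rangle,\qquad z\in[-1,1]^2,$$
starting from $z_{k-1}$. The first iterate with $\Phi_k-\min\Phi_k\le1$ is $z_k$, and $T_k\ge0$ is the number of steps. Put $t_k=\sum_{i<k}\mu_i$ and $N_k=\sum_{i=1}^kh_iT_i$.

**Proposition 4.3.** *There are $\kappa_0,c_1>0$ with the following property. In every $\kappa$-process with $\kappa\le\kappa_0$ and $\|(z_0,y_0)-(z^\circ,y^\circ)\|\le\kappa$, all iterates, including the inner ones, lie in*
$$\mathcal U=\{\rho/10\le\|z\|\le1/10,\ \ 1/4\le\|y\|\le2\},$$
*and $N_j-N_i\ge c_1(t_j-t_i)-1/c_1$ for all $i<j$.*

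*Proof.* Call an index $k$ *good* if $k=0$, or if $T_k\ge1$ and $(z_k,y_k)\in\mathcal K$. We claim that, for small $\kappa$, every good index $i$ is followed by a good index $j$ such that
$$t_j-t_i\le t_*+1,\qquad N_j-N_i\ge n_*/2,$$
and all intervening iterates lie in $\mathcal U$. Concatenating these intervals proves the proposition.

Suppose the claim fails for a sequence of processes with $\kappa\to0$, and restart each process at its offending index. On the square,
$$\Phi_k(z)-\min\Phi_k=G(z,y_k)+\mathcal O(\kappa).\tag{4.7}$$
At a good index $k\ge1$, the last inner step has length $\mathcal O(\kappa)$ and crosses the tolerance, so $G(z_k,y_k)=1+\mathcal O(\kappa)$. Along a subsequence, the restarting points therefore converge to $(z^\circ,y^\circ)$ or to a point of $\mathcal K\cap\{G=1\}$.

Follow each process, one operation at a time, until it leaves $\mathcal U$ or its elapsed time reaches $t_*+1$. The projection is inactive during this period. The two operations act as follows.

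- An update of $y$ adds $\mu_k(-Hz+\mathcal O(\kappa))$ to $y$, advances time by $\mu_k$, and changes $G$ by $\mathcal O(\mu_k)$.
- An inner step adds $h_k(y+\mathcal O(\kappa))$ to $z$, adds $h_k$ to $N$, and lowers $G$ by at least $h_k/32$.

By (4.7), $G\le1+\mathcal O(\kappa)$ throughout, and $G\ge1-\mathcal O(\kappa)$ after each inner step. Consider any stretch of duration $d$. Comparing $G$ before its first inner step and after its last one shows that $N$ increases by $\mathcal O(d+\kappa)$. The same bound then holds for the increments of $z$ and $y$.

By the Arzelà–Ascoli argument, a subsequence converges uniformly to a Lipschitz curve $(z,y,N)$ on the limiting time interval. Summing the increments above and passing to the limit gives
$$y(t)-y(0)=-\int_0^tHz,\qquad z(t)-z(0)=\int_0^ty\,dN.$$
Also $G\le1$, and $N$ is constant on every interval where $G<1$. Thus the limit solves (4.1).

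By (4.4), the limit stays in a compact subset of the interior of $\mathcal U$. The processes in the subsequence therefore do not leave $\mathcal U$ once $\kappa$ is small, and the limit is defined on $[0,t_*+1]$. Let $\bar t$ be given by Lemma 4.2. Since $N$ is strictly increasing near $\bar t$, there are indices $j$ with $T_j\ge1$ whose elapsed times tend to $\bar t$. These indices are eventually good and satisfy the claim, a contradiction. ∎

### 4.3. Sample Complexity: Lower Bound

We embed the oscillator in (1.1) with two further variables. One holds it at rest until the tolerances vary slowly enough. The other carries the noise.

**Theorem 4.4.** *Fix $\alpha,\eta,\theta,\tau_0>0$ and $p>1$. Let $\tau_k=\tau_0(k+1)^{-p}$ and $\bar p=\min\{p,2\}$. There is $c_0>0$ such that, for every sufficiently large $K$, some instance in $\mathcal P$ has the following properties. The set $\mathcal X$ is a box in $\mathbb R^4$, each $F(\cdot,\zeta)$ is linear, and the iterates of Algorithm 3.1 through outer iteration $K$ are deterministic. They satisfy*
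$$\min_{k\le K,\ t\le T_k}\|c(x_{k,t})\|^2\ge c_0K^{-\bar p},\qquad\sum_{k\le K}T_k\ge c_0K^{p+1},\qquad\mathcal W_K\ge c_0K^{3p+1}.$$

*Proof.* **The instance.** Set
$$\kappa=\min\Big\{\kappa_0,\frac1{20},\frac{\alpha\eta}4,\frac1{\alpha^2\tau_0}\Big\},\qquad\sigma=\sqrt{\frac{\kappa\Gamma_K}\alpha},\qquad k_0=\Big\lfloor\frac{K^{\bar p/2}}2\Big\rfloor,\qquad\gamma=\Gamma_{k_0}.$$
Then $\alpha\sigma^2\le\kappa\gamma$. Let $B=H^{1/2}$ and $b_K=1/(\alpha(K+1))$. With $x=(z,u,w)$ and $\zeta$ uniform on $\{1,3\}$, define
$$\mathcal X=[-1,1]^2\times[0,\sigma]\times[0,1],\qquad F(x,\zeta)=\zeta w,$$
$$c(x)=\big(B(\sigma z-uz^\circ),\ u,\ w-b_K\big).$$
Write $\lambda=(\lambda^z,\lambda^u,\lambda^w)$ accordingly. Start from $x_{-1}=(z^\circ,\sigma,0)$ and
$$\lambda_0^z=\frac\gamma\sigma B^{-1}y^\circ,\qquad\lambda_0^u=k_0\alpha\sigma+\frac\gamma\sigma\Big(\langle y^\circ,z^\circ\rangle-\frac12\Big),\qquad\lambda_0^w=0.$$

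An optimal pair is $x^*=(0,0,0,b_K)$, $\lambda^*=(0,0,0,2)$. We have $k_0\alpha\sigma\le1$, and $\gamma/\sigma\to0$ as $K\to\infty$ because $\bar p>1$. For large $K$, therefore, $\|\lambda_0\|\le2$, $1\le\|A\|\le2$, and $\operatorname{diam}\mathcal X\le4$. Also $L=0$, $\|\nabla f\|=2$, and $V=1$, so the instance lies in $\mathcal P$.

**The variable $w$.** The augmented Lagrangian separates in $w$. While $w=0$, we have $\lambda_k^w=k/(K+1)$. Both the sampled and the exact derivative in $w$ are then at least $1-(k+1)/(K+1)$, which is nonnegative for $k\le K$. Thus $w$ stays at zero and contributes nothing to $\Delta_k$. The other variables see no noise, so the iterates are deterministic.

**The resting phase.** Until the first inner step, $\lambda^z_k=\lambda_0^z$ and $\lambda_k^u=\lambda_0^u-k\alpha\sigma$. The part of $\mathcal L(\cdot,\lambda_k)$ involving $(z,u)$ then equals
$$-\gamma\langle y^\circ,z\rangle+d_k\,u/\sigma,\qquad d_k=\gamma/2+(k-k_0)\alpha\sigma^2,$$
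plus a penalty term with values in $[0,3\alpha\sigma^2]$. Hence
$$\big|\Delta_k(x_{-1})-\gamma/2-\max\{d_k,0\}\big|\le3\alpha\sigma^2.$$
This gap is at most $\gamma\le\Gamma_k$ for $k\le k_0-3$, and it would exceed $\gamma\ge\Gamma_k$ at $k=k_0+4$. The first inner step therefore occurs at an index $k_1$ with $|k_1-k_0|\le4$.

At that step, $\sigma\,\partial_u\mathcal L=d_{k_1}+\alpha\sigma^2\ge\gamma/4$. Since $\sigma^2\le\eta\gamma/4$, the step sends $u$ to zero. It sends $z$ to $z^\circ+\eta\gamma y^\circ$. The new gap is at most $\gamma/2+3\kappa\gamma$, which is below $\Gamma_{k_1}$ for large $K$. Thus $T_{k_1}=1$.

**The oscillating phase.** For $k_1\le k\le K$, define
$$y_k=\frac{\sigma B\lambda_k^z}{\Gamma_k},\qquad\mu_k=\frac{\alpha\sigma^2}{\Gamma_k},\qquad h_k=\eta\Gamma_k,\qquad r_k=\frac{\Gamma_k}{\Gamma_{k+1}}-1.$$
While $u=0$, the multiplier $\lambda^u$ is constant. If $\|y_k\|\le2$, then everywhere on $\mathcal X$,
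$$\sigma\,\partial_u\mathcal L\ge d_{k_1}-\gamma|\langle y^\circ,z^\circ\rangle|-\Gamma_k|\langle y_k,z^\circ\rangle|-\alpha\sigma^2>0.$$
Here we used $d_{k_1}\ge0.3\gamma$, $\|z^\circ\|\le0.03$, $\Gamma_k\le2\gamma$, and $\alpha\sigma^2\le\gamma/20$. In that case $u$ stays at zero, and the subproblem minimum is also attained at $u=0$. On this face the $z$-part of $\mathcal L$ is $\Gamma_k\Phi_k$, and the multiplier update reads
$$y_{k+1}=(1+r_k)(y_k-\mu_kHz_k).$$

We check the hypotheses of Proposition 4.3, with $k_1$ as the initial index. Clearly $\mu_k\le\kappa$. As $K\to\infty$, we have $(z_{k_1},y_{k_1})\to(z^\circ,y^\circ)$ and, uniformly in $k$,
$$h_k\to0,\qquad r_k/\mu_k=\mathcal O(K^pk_0^{-p-1})\to0.$$
The last limit holds because $(p+1)\bar p/2>p$. Extend the sequences beyond $K$ by $\mu_k=\mu_K$, $h_k=h_K$, and $r_k=0$. For large $K$ they define a $\kappa$-process, which stays in $\mathcal U$. In particular $\|y_k\|\le2$, so by induction the algorithm coincides with this process through iteration $K$.

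**Counting.** Every iterate has $w=0$, and has either $u=\sigma$, or $u=0$ and $\|z\|\ge\rho/10$. Hence
$$\|c\|^2\ge b_K^2+\Omega(\sigma^2)=\Omega(K^{-\bar p}).$$
For $3K/4\le k\le K$, we have $k>k_1$, $\mu_k=\Theta(1)$, and $h_k=\Theta(K^{-p})$. Proposition 4.3 gives $\sum h_kT_k=\Omega(K)$ over this range, so the range contains $\Omega(K^{p+1})$ inner steps. At each of them,
$$R_S=\big(\Gamma_k(y_k-\mu_kHz),\,0,\,0\big),\qquad\|R_S\|\le3\Gamma_k.$$
Since $V=1$, condition (3.1) forces $|S|\ge1/(9\theta^2\Gamma_k^2)=\Omega(K^{2p})$. ∎

**Remark 4.1.** The constants can be chosen uniformly for $\eta$ in a compact subset of $(0,\infty)$. Since $1\le\|A\|\le2$, the theorem covers the step size $(1-2\theta^2)/(L+\alpha\|A\|^2)$ of [1]. Taking $\zeta\equiv2$ leaves the iterates unchanged, so the first two bounds also hold for the deterministic method.

### 4.4. Sample Complexity: Upper Bound

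We bound the cost of a single subproblem first.

**Lemma 4.5.** *Suppose Assumption 2.1 and (3.3) hold, and $\|\lambda_k\|\le M$. Let $\mathbb E_k$ denote expectation conditional on the start of outer iteration $k$. For any $x_{k,0}\in\mathcal X$,*
$$\mathbb E_k[T_k]\le1+\frac{\Lambda^2}{2\eta\Gamma_k},\qquad|S_{k,t}|\le1+\frac C{\Gamma_k^2}\quad(t<T_k),$$
*where $C$ depends only on $M,\Lambda,\alpha,\eta,\theta$.*

*Proof.* Write $\mathcal L=\mathcal L(\cdot,\lambda_k)$. Consider a step from $x$ to $x^+=x+\eta R_S$, and let $\varepsilon=\nabla\mathcal L_S(x)-\nabla\mathcal L(x)$. Convexity, smoothness, the projection inequality, and (3.3) give, for every $\bar x\in\mathcal X$,
$$\mathcal L(x^+)-\mathcal L(\bar x)\le\frac{\|x-\bar x\|^2-\|x^+-\bar x\|^2}{2\eta}-\eta\theta^2\|R_S\|^2-\langle\varepsilon,x^+-\bar x\rangle.\tag{4.8}$$
We have $\mathbb E\varepsilon=0$ and $\|R_S-R\|\le\|\varepsilon\|$. By (3.1),
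$$-\mathbb E\langle\varepsilon,x^+-\bar x\rangle=-\eta\,\mathbb E\langle\varepsilon,R_S-R\rangle\le\eta\,\mathbb E\|\varepsilon\|^2\le\eta\theta^2\,\mathbb E\|R_S\|^2.$$
Therefore,
$$\mathbb E\mathcal L(x^+)-\mathcal L(\bar x)\le\frac{\|x-\bar x\|^2-\mathbb E\|x^+-\bar x\|^2}{2\eta}.\tag{4.9}$$
Let $\bar x$ minimize the subproblem. The event $\{t<T_k\}$ is determined before $S_{k,t}$ is drawn, so summing (4.9) gives
$$\mathbb E_k\sum_{t<T_k}\Delta_k(x_{k,t+1})\le\Lambda^2/(2\eta).$$
All terms except the last exceed $\Gamma_k$, which proves the first bound.

With $\varepsilon=0$, (4.8) gives $\Delta_k(x+\eta R)\le\Lambda\|R\|$. By convexity,
$$\Delta_k(x)\le(\Lambda+\eta\|\nabla\mathcal L(x)\|)\,\|R(x)\|.$$
Since $\|\nabla\mathcal L\|\le\Lambda+\Lambda M+\alpha\Lambda^3$, it follows that $\|R\|=\Omega(\Gamma_k)$ before termination. Finally, $\|\mathbb ER_S\|\ge\|R\|-\sqrt{\Lambda/|S|}$, so (3.1) holds whenever $|S|\ge\Lambda(1+\theta)^2/(\theta^2\|R\|^2)$. ∎

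For the outer iteration we use the following auxiliary estimate, proved in Appendix A. Its first part is the analogue of [5, Lemma 3.3].

**Lemma 4.6.** *Suppose Assumption 2.1 and (3.3) hold, and each $x_k$ satisfies (3.2). Then, for $K\ge1$,*
$$\|\lambda_K-\lambda^*\|^2\le\|\lambda_0-\lambda^*\|^2+\alpha^2\sum_{k<K}\tau_k,\qquad\|R(x_K)\|^2\le\frac{\alpha\tau_K}\eta,$$
$$\|c(x_K)\|^2\le\frac{8\|\lambda_0-\lambda^*\|^2}{\alpha^2K^2}+72\sum_{k=0}^K\frac{\tau_k}{(K-k+1)^2}.$$

We can now match all three bounds of Theorem 4.4.

**Theorem 4.7.** *Fix $\alpha,\tau_0>0$, $p>1$, and $\theta,\eta$ satisfying (3.3). Let $\tau_k=\tau_0(k+1)^{-p}$. Uniformly over $\mathcal P$,*
$$\mathcal E_K=\mathcal O(K^{-\bar p})\ \text{ almost surely},\qquad\mathbb E\sum_{k\le K}T_k=\mathcal O(K^{p+1}),\qquad\mathbb E\mathcal W_K=\mathcal O(K^{3p+1}).$$
*The same bounds hold if each inner loop starts at an arbitrary point of $\mathcal X$.*

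*Proof.* The tolerances are summable, so Lemma 4.6 bounds the multipliers uniformly. Summing the bounds of Lemma 4.5 gives the two cost estimates. In the last sum of Lemma 4.6, the indices $k\le K/2$ contribute $\mathcal O(K^{-2})$, and the others contribute $\mathcal O(K^{-p})$. ∎

**Corollary 4.8.** *Under the conditions of Theorem 4.7, the supremum over $\mathcal P$ of the expected number of samples that Algorithm 3.1 draws up to its first $\epsilon$-accurate iteration is*
$$\Theta\big(\epsilon^{-(3p+1)/\min\{p,2\}}\big)\qquad\text{as }\epsilon\to0.$$

*Proof.* For the upper bound, apply Theorem 4.7 with $K$ a large multiple of $\epsilon^{-1/\bar p}$. For the lower bound, apply Theorem 4.4 with the largest $K$ such that $c_0K^{-\bar p}>\epsilon$. ∎

The exponent is smallest at $p=2$, where it equals $7/2$. For $p=1+\delta/2\le2$ it equals $3+2/(2+\delta)$, which exceeds $3+\delta$ exactly when $\delta<\sqrt3-1$.

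**Remark 4.2.** Corollary 4.8 does not contradict [1, Theorem 4.5], because [1, Assumption 4.1] fails whenever $V\ge V_0>0$ on $\mathcal X$. To see this, continue an inner loop indefinitely under (3.1), and put $D_t=\mathbb E_k\Delta_k(x_{k,t})$. Inequality (4.9), which needs only $\eta(L+\alpha\|A\|^2)\le1-2\theta^2$, gives $\sum_{t\ge1}D_t<\infty$. With $\bar x=x_{k,t}$, together with (3.1) and Jensen's inequality, it also gives
$$D_t-D_{t+1}\ge\frac\eta2\,\mathbb E_k\|R_{S_{k,t}}\|^2\ge\frac{\eta V_0}{2\theta^2\,\mathbb E_k|S_{k,t}|}.$$
Summation by parts yields $\sum_tt/\mathbb E_k|S_{k,t}|<\infty$. This rules out $\mathbb E_k|S_{k,t}|=\mathcal O(t^2)$, whereas the assumption posits nearly linear growth.

### 4.5. Sample Complexity: Optimal Parameters

Polynomial schedules solve many subproblems to nearly the final accuracy. Lemma 4.6 shows that only the last few subproblems need it.

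**Theorem 4.9.** *Let $0<\epsilon\le1/4$.*

*(a) Fix $\alpha>0$ and $\theta,\eta$ satisfying (3.3). There are constants $C_2,c_2>0$ such that*
$$K=\lceil C_2\epsilon^{-1/2}\rceil,\qquad\tau_k=c_2\,\epsilon\sqrt{K-k+1}$$
*give $\mathcal E_K\le\epsilon$ almost surely and $\mathbb E\mathcal W_K=\mathcal O(\epsilon^{-3})$, uniformly over $\mathcal P$.*

*(b) Let a horizon $K$, penalty parameters $\alpha_k>0$, step sizes $\eta_k\in(0,1]$, and tolerances $\tau_k>0$ be chosen in advance, possibly depending on $\epsilon$ and $\Lambda$. If $\min_{k\le K}\mathbb E\mathcal E_k\le\epsilon$ on every instance in $\mathcal P$, then $\mathcal W_K\ge1/(8\theta^2\epsilon^3)$ on some instance in $\mathcal P$.*

*Proof.* (a) Since $\sum_{j\ge1}j^{-3/2}<3$, Lemma 4.6 gives
$$\|c(x_K)\|^2\le\Big(\frac{32\Lambda^2}{\alpha^2C_2^2}+216c_2\Big)\epsilon,\qquad\|R(x_K)\|^2\le\frac{\alpha c_2}\eta\,\epsilon.$$
Choose $C_2$ large and $c_2$ small. The multipliers are uniformly bounded because $\sum_k\tau_k=\mathcal O(\epsilon^{1/4})$. Lemma 4.5 then gives
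$$\mathbb E\mathcal W_K=\mathcal O\Big(K+\sum_{k\le K}\tau_k^{-3}\Big)=\mathcal O(\epsilon^{-3}).$$

(b) Let $x=(z,w)\in[-1,1]\times[0,1]$, $c(x)=w$, and $\lambda_0=0$. Let $F=g(z)+\zeta w$, with $\zeta$ uniform on $\{1,3\}$. If $w$ starts at zero, then $w$ and $\lambda$ stay at zero. Write $\Gamma_k=\alpha_k\tau_k/2$.

First take $g(z)=z^2/2$, starting at $z=2\sqrt\epsilon$. The gap is $2\epsilon$. If every $\Gamma_k\ge2\epsilon$, no step is taken and $\mathcal E_k=4\epsilon$ for all $k\le K$. The hypothesis therefore forces $\Gamma_j<2\epsilon$ for some $j\le K$.

Now take $g(z)=2\epsilon z$, starting at $z=1$. The gap is $2\epsilon(z+1)$, so $z<0$ at the end of iteration $j$. Each inner step moves $z$ by at most $2\epsilon$, so at least $1/(2\epsilon)$ steps are taken. Each has $\|R_S\|\le2\epsilon$ and, by (3.1), uses at least $1/(4\theta^2\epsilon^2)$ samples. ∎

**Remark 4.3.** The post-processing step of [1, Corollary 4.3(i)] is one more gap-terminated solve, and the proof of (b) applies when it is appended. Thus, without the growth assumption, a large penalty parameter does not give $\mathcal O(\epsilon^{-2})$ in this framework.

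## 5. Final Remarks

We determined the sample complexity of the adaptive sampling augmented Lagrangian method under the exact norm test and objective-gap termination. With a fixed penalty parameter and summable polynomial tolerances, the best exponent is $7/2$, and warm starts do not change the worst-case order. The reason is the return map (4.6), which keeps the primal iterates circling the solution. With the horizon and parameters fixed in advance, the best exponent is $3$.

The results have limits. The hard instances depend on the horizon, and Theorem 4.9(b) counts the whole prescribed run, so it does not cover early stopping. We also do not treat the practical variant [1, Section 5], which uses sample variances and terminates on a projected gradient residual. Its worst-case complexity, and the effect of warm starts under its stopping rule, are natural next questions.

## Appendix A. Proof of Lemma 4.6

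Taking $\varepsilon=0$ and $\bar x=x=x_K$ in (4.8) gives $\|R(x_K)\|^2\le2\Delta_K(x_K)/\eta\le\alpha\tau_K/\eta$.

The affine function $m(\lambda)=-\mathcal L(x_k,\lambda)$ has gradient $c(x_k)$. It satisfies $m\le q_\alpha$ and $m(\lambda_k)\ge q_\alpha(\lambda_k)-\Gamma_k$. Fix $\xi$ and put $d=c(x_k)-\nabla q_\alpha(\xi)$. Since $q_\alpha-m$ is nonnegative with an $\alpha^{-1}$-Lipschitz gradient,
$$q_\alpha(\xi)-m(\xi)\ge\tfrac\alpha2\|d\|^2.$$
Combining this with $q_\alpha(\lambda_k)\ge q_\alpha(\xi)+\langle\nabla q_\alpha(\xi),\lambda_k-\xi\rangle$ gives
$$\langle d,\lambda_k-\xi\rangle\ge\tfrac\alpha2\|d\|^2-\Gamma_k.$$
Expanding a square for general $\xi$, and separately taking $\xi=\lambda_k$, we obtain
$$\|\lambda_{k+1}-P\xi\|^2\le\|\lambda_k-\xi\|^2+\alpha^2\tau_k,\qquad\|c(x_k)-\nabla q_\alpha(\lambda_k)\|^2\le\tau_k.\tag{A.1}$$
The choice $\xi=\lambda^*$ proves the multiplier bound.

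In Proposition 2.1, let $s\in\partial q(\lambda)$. Then
$$2j\alpha(q(\lambda)-q(\xi_j))\le j^2\alpha^2\|s\|^2+\|\xi_j-\lambda\|^2,$$
and therefore
$$\|s_j\|^2\le\|s\|^2+\frac{\|\xi_0-\lambda\|^2}{j^2\alpha^2}.\tag{A.2}$$

We apply (A.2) on blocks of decreasing length. Let $m_i=\lfloor K/2^i\rfloor$, and let $I$ be the first index with $m_I=0$. Put $K_i=K-m_i$, $n_i=K_{i+1}-K_i=\lceil m_i/2\rceil$ for $i<I$, and $n_I=1$. Set $\pi_0=\lambda^*$ and $g_0=0\in\partial q(\pi_0)$. For $0\le i\le I$, let $\pi_{i+1}=P^{n_i}\lambda_{K_i}$, and let $g_{i+1}\in\partial q(\pi_{i+1})$ be the subgradient produced by the last of these proximal steps. Then $g_{I+1}=\nabla q_\alpha(\lambda_K)$, and (A.2) gives
$$\|g_{i+1}\|^2\le\|g_i\|^2+\frac{\|\lambda_{K_i}-\pi_i\|^2}{\alpha^2n_i^2}.$$
For $i\ge1$, repeated use of (A.1) gives
$$\|\lambda_{K_i}-\pi_i\|^2\le\alpha^2\sum_{K_{i-1}\le k<K_i}\tau_k.$$
Each index in this sum satisfies $K-k+1\le2m_i+2\le6n_i$. Since $n_0\ge K/2$, summing over $i$ yields
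$$\|\nabla q_\alpha(\lambda_K)\|^2\le\frac{4\|\lambda_0-\lambda^*\|^2}{\alpha^2K^2}+36\sum_{k<K}\frac{\tau_k}{(K-k+1)^2}.$$
By (A.1), $\|c(x_K)\|^2\le2\|\nabla q_\alpha(\lambda_K)\|^2+2\tau_K$, and the feasibility bound follows. ∎
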